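\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dirac}{\delta_{\mathrm D}}

\begin{document}

\title[Stochastic Bouligand Landweber method for boundary data]{An Order-Optimal Stochastic Bouligand Landweber Method for Recovering Smooth Sources in $-\Delta y+\max(y,0)=u$ from Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of the source $u$ in $-\Delta y+\max(y,0)=u$ from boundary data alone. Each equation of the system is one scalar flux measurement, taken with a Dirichlet datum that changes sign across a hyperplane. The domain is smooth and convex, of dimension $d=2,3$. The sources are supported in a fixed compact subset and bounded by $\sigma$ in $H^m$, $m\ge23$, and the amplitude of the Dirichlet data is a large enough multiple of $\sigma$. In this setting, the forward map for the whole family of hyperplanes is bi-Lipschitz from $H^{-\kappa}$ to $L^2$, where $\kappa=(d+5)/2$, and it satisfies the tangential cone condition. Given $P$ evenly spread measurements with noise level $\delta$, a projected and averaged stochastic data-driven Bouligand Landweber iteration, with suitably bounded step size and weights, reaches the root mean square $L^2$ error $O(\delta^{m/(m+\kappa)}+P^{-m/d})$ from every admissible initial guess. No method using these data has a better order. Non-smoothness is essential. If $\max(y,0)$ is replaced by any nondecreasing Lipschitz function of class $C^\infty$, then H\"older stability fails, even when the flux is known for all Dirichlet data below a given bound.
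\end{abstract}

\maketitle

\noindent\textbf{AMS Subject Classifications}: 35R30, 35J61, 44A12, 65J15, 65J20

\section{Introduction}

We are concerned with a large system of nonlinear ill-posed equations
\begin{equation}\label{system}
F_i(u)=f_i,\qquad i=0,1,\dots,P-1,
\end{equation}
which comes from a non-smooth partial differential equation, and for which only noisy values $f_i^\delta$ are available.

The classical analysis of Landweber iteration for nonlinear problems rests on the \emph{tangential cone condition} \cite{HNS}, which bounds the linearization error by a fraction of the residual. Clason and Nhu \cite{CN} extended the method to non-smooth operators by using a Bouligand subderivative $G(u)$ in place of the derivative. Their model problem is the recovery of $u$ in
\begin{equation}\label{pde}
-\Delta y+y^+=u\quad\text{in }\Omega,\qquad y^+=\max(y,0),
\end{equation}
from the state $y$ in all of $\Omega$. For large $P$, stochastic gradient descent saves work by using one equation per step \cite{JZZ}. A linear operator learned from training pairs can also be added to the iteration \cite{ABOS}. Bajpai, Mittal and Giri \cite{BMG} combined these ideas in the \emph{stochastic data-driven Bouligand Landweber iteration} (SDBLI). Related stochastic methods, including rates under structural assumptions on the operators, are studied in \cite{BMG2,Jin}.

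The first question left open in \cite{BMG} is whether the assumptions and the analysis can be validated on specific non-smooth problems. The example given there consists of $P$ copies of \eqref{pde} with the same boundary condition. The applications that motivate stochastic methods are of another kind: they are tomographic, and each equation is a different experiment observed from outside.

We therefore prescribe different Dirichlet data in \eqref{pde} and measure only boundary fluxes. For the linear equation $-\Delta y=u$ such data do not determine $u$, because adding $\Delta\psi$ with $\psi\in C_c^\infty(\Omega)$ to $u$ changes none of them. The kink of $y^+$ changes this. The free boundary $\{y=0\}$ can be moved through the domain by the Dirichlet datum, and the flux records a generalized Radon transform of the source along it.

The main contributions are the following. In 1 and 2, the domain is smooth and convex, $d\in\{2,3\}$, and the sources have support in a fixed compact subset and $H^m$ norm at most $\sigma$, with $m\ge23$. The radius $\sigma$ is arbitrary. The amplitude of the Dirichlet data must exceed a constant times $\sigma$, but it does not grow as the noise decreases.

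\begin{enumerate}
\item[1.] We find the exact degree of ill-posedness of an explicit $d$-parameter family of scalar measurements. The $L^2$ distance between the data of two sources is equivalent to the $H^{-\kappa}$ distance between the sources, with $\kappa=(d+5)/2$. The family also satisfies the tangential cone condition on the whole ball of sources (Theorem~\ref{stab}).
\item[2.] With $P$ evenly spread measurements, a projected and averaged SDBLI with suitably bounded step size and weights attains the error $O(\delta^{m/(m+\kappa)}+P^{-m/d})$ from any starting point in the ball. This is optimal in both $\delta$ and $P$ (Theorems~\ref{rate} and~\ref{lower}). Sources with $1\le m<23$ are covered if the amplitude may grow (Corollary~\ref{rough}).
\item[3.] On any bounded Lipschitz domain in two or three dimensions, the fluxes for all Dirichlet data bounded by $R$ determine sources in the $\sigma$-ball of $H_0^m$, $m\ge23$, with H\"older stability if $R/\sigma$ is large. They do not determine them if $R/\sigma$ is small (Theorem~\ref{dn}). For nondecreasing Lipschitz nonlinearities of class $C^\infty$, H\"older stability fails for all finite $R$ and all $m,\sigma$ (Theorem~\ref{smooth}).
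\end{enumerate}

The closest earlier work is that of Liimatainen and Lin \cite{LL}. They showed that certain smooth nonlinearities remove the non-uniqueness of the linear source problem. Their results concern uniqueness and are obtained by higher order linearization; see \cite{JNS} for semilinear problems with lower regularity. The Lipschitz and H\"older estimates in \cite{Ch,Ki} concern the nonlinear term of the equation, not a source depending on $x$. Boundary data for an obstacle problem are studied in \cite{CLLOZ}, and large affine data are used for the infinity Laplacian in \cite{Lin}. We know of no earlier H\"older estimate, cone condition or convergence rate for the boundary problem considered here.

Several tools are borrowed. We use the hodograph transform \cite{KNS}, Angenent's method of obtaining regularity from parameters \cite{An}, and Kuranishi's change of variables for generalized Radon transforms, as in \cite{Be,HZ}. The passage from linear to nonlinear stability by interpolation follows \cite{SU}. The counting argument for Theorem~\ref{smooth} is in the spirit of \cite{KRS,Ma}.

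Section~\ref{prelim} defines the measurements. Section~\ref{main} states the assumptions and proves the stability estimate and the convergence rates. Section~\ref{role} compares non-smooth and smooth nonlinearities, and Section~\ref{conc} lists open questions.

\section{Preliminaries}\label{prelim}

Throughout, $d\in\{2,3\}$, $\kappa=(d+5)/2$ and $\Sp=\Sp^{d-1}$. We write $\|\cdot\|_t$ for the norm of $H^t(\R^d)$ and $\dirac$ for the Dirac measure.

Let $\Omega$ be a bounded Lipschitz domain, and let $\beta$ be nondecreasing and Lipschitz. For $u\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$, the problem $-\Delta y+\beta(y)=u$, $y|_{\partial\Omega}=g$, has a unique solution $y\in H^1(\Omega)$. Its flux $\Lambda_ug\in H^{-1/2}(\partial\Omega)$ is defined by
\[
\langle\Lambda_ug,\psi\rangle=\int_\Omega\nabla y\cdot\nabla\psi+(\beta(y)-u)\psi\,dx,\qquad\psi\in H^1(\Omega).
\]
Except in Theorem~\ref{smooth}, $\beta(y)=y^+$. We use the maximum principle and the following standard bound \cite[Chapter 8]{GT}: if $a\ge0$ is bounded, $z\in H_0^1(\Omega)$ and $-\Delta z+az=h$, then
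\begin{equation}\label{sup}
\|z\|_{L^\infty}\le C\|h\|_{L^2},
\end{equation}
with $C$ independent of $a$.

Define $\phi(t)=t$ for $t\le0$ and $\phi(t)=\sinh t$ for $t\ge0$. Then $\phi\in C^2$, $\phi'\ge1$ and $\phi''=\phi^+$. For $p=(\theta,s)\in\Sp\times\R$, put
\[
\ell(x,p)=x\cdot\theta-s,\qquad Y_p=\phi(\ell(\cdot,p)),\qquad V_p=\phi'(\ell(\cdot,p)).
\]
For an open convex set $E$, let $\cP(E)$ be the set of those $p$ whose hyperplane $\{\ell=0\}$ meets $E$.

Fix an amplitude $A>0$. The function $AY_p$ solves \eqref{pde} with $u=0$. Let $y_p[u]$ be the solution of \eqref{pde} with boundary value $AY_p$. The measurement is the number
\begin{equation}\label{F}
F_p(u)=\langle(\Lambda_0-\Lambda_u)(AY_p),V_p\rangle .
\end{equation}
Let $v_p[u]$ solve
\[
-\Delta v+1_{\{y_p[u]>0\}}v=0\quad\text{in }\Omega,\qquad v=V_p\quad\text{on }\partial\Omega,
\]
and set
\[
G_p(u)h=\int_\Omega h\,v_p[u]\,dx.
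\]
This is the flux measurement applied to the Bouligand subderivative chosen in \cite{CN}.

\begin{lem}\label{rem}
For $p\in\cP(\Omega)$ and $u,h\in L^2(\Omega)$, we have $0\le v_p[u]\le C$ and
\[
|F_p(u+h)-F_p(u)-G_p(u)h|\le C\|h\|_0\,\big|\{x:|y_p[u](x)|\le C\|h\|_0\}\big|,
\]
where $C$ depends only on $\Omega$.
\end{lem}

\begin{proof}
The bound on $v=v_p[u]$ is the maximum principle. Put $y=y_p[u]$ and $z=y_p[u+h]-y$. By \eqref{sup}, $\|z\|_{L^\infty}\le C\|h\|_0$. Evaluate the fluxes with the extension $v$ of $V_p|_{\partial\Omega}$, and test the equation for $v$ with $z$. This gives
\[
F_p(u+h)-F_p(u)=\int_\Omega hv-\int_\Omega\big((y+z)^+-y^+-1_{\{y>0\}}z\big)v .
\]
The bracket is at most $|z|$ in absolute value, and it vanishes where $|y|>|z|$.
\end{proof}

\begin{rema}
We have $v_p[0]=V_p$ and $\phi''''-\phi''=\dirac$. Hence $(\partial_s-\partial_s^3)G_{\theta,s}(0)h$ is the Radon transform of $h$. This explains the value $\kappa=3+(d-1)/2$. For $u\ne0$, the hyperplanes are replaced by curved surfaces that depend on the unknown source.
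\end{rema}

\section{Stochastic Bouligand Landweber iteration for boundary data}\label{main}

\subsection{Assumptions}
We assume the following.
\begin{enumerate}
\item[(A1)] $\Omega$ is bounded and convex with $C^\infty$ boundary. The compact set $K$ has nonempty interior, and $D$ is an open convex set with $K\subset D\Subset\Omega$. We put $\cP=\cP(D)$.
\item[(A2)] $m\ge23$ is an integer, $U=\{u\in H^m(\R^d):\operatorname{supp}u\subset K\}$, and $\cB=\{u\in U:\|u\|_m\le\sigma\}$ with $\sigma>0$.
\item[(A3)] $A\ge A_0\sigma$.
\item[(A4)] $\{p_0,\dots,p_{P-1}\}$ is a maximal $\varrho$-separated subset of $\cP$, with $\varrho\le\varrho_0$.
\end{enumerate}
The constants $A_0$ (large) and $\varrho_0$ (small), as well as all constants $c,C>0$ in this section, depend only on $\Omega,K,D$ and $m$. Note that $P\asymp\varrho^{-d}$. We write $F_i=F_{p_i}$, $G_i=G_{p_i}$ and
\[
\|f\|_P^2=\frac1P\sum_{i=0}^{P-1}|f(p_i)|^2 .
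\]
The functions $p\mapsto F_p(u)$ and $p\mapsto G_p(u)h$ are denoted by $F(u)$ and $G(u)h$. We also fix open convex sets with
\[
K\subset D_0\Subset D\Subset D_1\Subset E\Subset\Omega .
\]

The equation is positively homogeneous. Thus $y_p[u]/A$ and $v_p[u]$ are the functions belonging to amplitude $1$ and source $u/A$. By Sobolev embedding, $\|u/A\|_{C^{21}}\le C/A_0$ on $\cB$.

\subsection{The free boundary and the linearized operator}
We first show that the state is piecewise smooth, jointly in $x$ and $p$.

\begin{lem}\label{reg}
Let (A1) hold and let $A=1$. Suppose that $\epsilon=\|u\|_{C^{21}(\R^d)}$ is small enough. Then $y(x,p)=y_p[u](x)$ has the following properties.
\begin{enumerate}
\item[(i)] For $p\in\cP(E)$, we have $y_p\in C^1(\overline\Omega)$ and $\theta\cdot\nabla y_p\ge2/3$ in $\Omega$.
\item[(ii)] On $E\times\cP(E)$, the function $y$ is of class $C^2$. There are $y^\oplus,y^\ominus\in C^{19}(E\times\cP(E))$ such that $y=y^\oplus$ where $y\ge0$, $y=y^\ominus$ where $y\le0$, and
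\[
\|y^\oplus-\sinh\ell\|_{C^{19}}+\|y^\ominus-\ell\|_{C^{19}}\le C\epsilon .
\]
\item[(iii)] For $p\in\cP(E)$, we have $v_p[u]=-\partial_sy_p$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: straightening the level sets.} Each rigid motion $Q$ determines a parameter $p$ through $\ell(Qz,p)=z_d$. Put $\Omega_Q=Q^{-1}\Omega$. Let $Z\in W^{2,4}\cap W_0^{1,4}(\Omega_Q)\subset C^1(\overline{\Omega}_Q)$ satisfy $|\nabla Z|\le1/2$. The map $\Phi(z)=z+Z(z)e_d$ sends each vertical chord increasingly onto itself. It is therefore a $C^1$ diffeomorphism of $\overline\Omega_Q$ that fixes the boundary, and its inverse lies in $W^{2,4}$.

Define $y$ by $y(Q\Phi(z))=\phi(z_d)$. Then $y=Y_p$ on $\partial\Omega$. Put
\[
\tilde\partial_j=\partial_j-\frac{\partial_jZ}{1+\partial_dZ}\,\partial_d,\qquad N_j=\tilde\partial_jz_d .
\]
By the chain rule and $\phi^+=\phi''$, the function $y$ solves \eqref{pde} if and only if
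\begin{equation}\label{hod}
\sum_{j=1}^d\tilde\partial_jN_j+\frac{\phi''(z_d)}{\phi'(z_d)}\,(|N|^2-1)+\frac{u(Q\Phi(z))}{\phi'(z_d)}=0 .
\end{equation}
In that case $y=y_p[u]$ by uniqueness, and $y$ determines $Z$. Moreover, (i) holds because $\phi'\ge1$ and $N_d=(1+\partial_dZ)^{-1}\ge2/3$.

\emph{Step 2: dependence on $Q$.} Fix $Q_0$ with $Q_0(0)\in\Omega$. Every $p\in\cP(\Omega)$ arises from such a motion. For $Q$ near $Q_0$, the radial function $R_Q$ of the convex set $\Omega_Q$ is smooth, jointly in $Q$ and the direction. Let $\chi$ be a smooth function that equals $1$ near $\partial\Omega_{Q_0}$ and vanishes on a prescribed compact neighbourhood $\mathcal N\subset\Omega_{Q_0}$ of the origin. Then
\[
\Psi_Q(z)=\Big(1+\chi(z)\Big(\frac{R_Q(z/|z|)}{R_{Q_0}(z/|z|)}-1\Big)\Big)z
\]
is a smooth family of diffeomorphisms $\overline\Omega_{Q_0}\to\overline\Omega_Q$ for $Q$ near $Q_0$. These maps are the identity on $\mathcal N$ and \emph{preserve the sign of $z_d$}. Since $\phi$ is smooth on each half-line, the pullbacks of $\phi'(z_d)$ and $\phi''(z_d)$ depend smoothly on $Q$ as elements of $L^\infty$.

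Consequently, the pullback of the left side of \eqref{hod} is a $C^{20}$ map of
\[
(Q,\ Z\circ\Psi_Q,\ u)\in\{\text{rigid motions}\}\times\big(W^{2,4}\cap W^{1,4}_0\big)(\Omega_{Q_0})\times C_b^{21}(\R^d)
\]
into $L^4(\Omega_{Q_0})$, near $(Q_0,0,0)$. It vanishes at $(Q,0,0)$. Its derivative in the second variable at $(Q_0,0,0)$ is $-\Delta-2(\phi''/\phi')\partial_d$, which is an isomorphism by \cite[Theorem 9.15]{GT}.

The implicit function theorem gives a solution that is $C^{20}$ in $(Q,u)$ and vanishes for $u=0$. Its $Q$-derivatives of orders $0,\dots,19$ are therefore $O(\epsilon)$ in $W^{2,4}$, and hence in $C^1$.

\emph{Step 3: dependence on $z$.} Work in the interior of $\mathcal N$. If $a_d=0$, replacing $Q$ by $Q(\cdot+a)$ replaces $Z$ by $Z(\cdot+a)$. Thus derivatives in $z'=(z_1,\dots,z_{d-1})$ are particular derivatives in $Q$. By Step 2, all derivatives of $Z$ and $\partial_dZ$ in $(Q,z')$ of order at most $19$ are continuous and $O(\epsilon)$.

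The coefficient of $\partial_d^2Z$ in \eqref{hod} is close to $-1$. Solving for this term expresses $\partial_d^2Z$ as a smooth function of
\[
\nabla Z,\quad \nabla_{z'}\nabla Z,\quad u(Q\Phi),\quad \phi'(z_d),\quad \phi''(z_d),
\]
which vanishes when the first three arguments vanish. Hence $Z$ is $C^2$ in $(Q,z)$.

Now differentiate this expression for $z_d\ne0$. Each derivative of $Z$ containing $j\ge2$ factors $\partial_d$ is expressed through derivatives of no larger total order with at most $j-1$ such factors. By induction on $j$, the function $Z$ is $C^{19}$ on each closed side $\{\pm z_d\ge0\}$, with norm $O(\epsilon)$.

\emph{Step 4: return to $(x,p)$.} Choose $Q$ locally as a smooth function of $p$, and use a finite covering. On a neighbourhood of the closure of $E\times\cP(E)$ we obtain
\[
y(x+\zeta(x,p)\theta,p)=\phi(\ell(x,p)).
\]
Here $\zeta$ is $C^2$, and it is $C^{19}$ with norm $O(\epsilon)$ on each side of the smooth hypersurface $\{\ell=0\}$. Extend the two pieces across this hypersurface to $C^{19}$ functions $\zeta^\oplus,\zeta^\ominus$ of norm $O(\epsilon)$. Define
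\[
y^\oplus(x+\zeta^\oplus\theta,p)=\sinh\ell(x,p),\qquad y^\ominus(x+\zeta^\ominus\theta,p)=\ell(x,p).
\]
The inverse function theorem gives (ii).

Finally, $w_t=(y_{\theta,s}-y_{\theta,s+t})/t$ solves $-\Delta w_t+a_tw_t=0$, where $a_t\in[0,1]$ is a difference quotient of $y\mapsto y^+$. By the maximum principle, $y_{\theta,s+t}\to y_p$ uniformly. By (i), the set $\{y_p=0\}$ is null. Thus $a_t\to1_{\{y_p>0\}}$ almost everywhere. The boundary values of $w_t$ tend to $V_p$ in $C^1$, so $w_t\to v_p[u]$ in $H^1$. This proves (iii).
\end{proof}

Next we estimate transforms over surfaces that are close to hyperplanes. Let $T$ be a real function on $D_0\times\Sp$. We call
\[
\mathsf k(x,\theta,s)=b(x,\theta)\,\dirac(s-T)+1_{\{s<T\}}\,q^\oplus(x,\theta,s)+1_{\{s>T\}}\,q^\ominus(x,\theta,s)
\]
an \emph{admissible kernel} if $b,q^\oplus,q^\ominus$ are real and of class $C^{15}$, and $q^\oplus,q^\ominus$ vanish for $|s|>\sup_\Omega|x|$. Let $[\mathsf k]$ be the sum of their $C^{15}$ norms, and put
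\[
\mathcal Kh(\theta,s)=\int\mathsf k(x,\theta,s)h(x)\,dx,\qquad |f|_\nu^2=\int_\Sp\|f(\theta,\cdot)\|^2_{H^{-\nu}(\R)}\,d\theta .
\]

\begin{lem}\label{radon}
Suppose that $\epsilon=\|T-x\cdot\theta\|_{C^{17}}$ is small enough. Let $\nu\in\{1,2,3\}$ and $t=\nu+(d-1)/2$. For every admissible kernel and every real $h\in L^2$ supported in $K$,
\[
|\mathcal Kh|_\nu\le C[\mathsf k]\,\|h\|_{-t}.
\]
If $\mathsf k=\dirac(s-T)$, then also $|\mathcal Kh|_\nu\ge c\|h\|_{-t}$.
\end{lem}

\begin{proof}
For complex $h$ supported in $K$, define
\[
I(h)=\int_\Sp\int_0^\infty\Big|\int e^{-i\lambda T(x,\theta)}h(x)\,dx\Big|^2\frac{d\lambda\,d\theta}{(1+\lambda^2)^\nu},\qquad
I_0(h)=\int_{\R^d}w(\xi)|\hat h(\xi)|^2d\xi,
\]
where $w(\xi)=|\xi|^{1-d}(1+|\xi|^2)^{-\nu}$. The weight $w$ is integrable. The support condition gives $|\hat h(\xi)|\le C\|h\|_{-t}$ for $|\xi|\le1$, so $I_0(h)\asymp\|h\|_{-t}^2$. We also use Peetre's inequality
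\begin{equation}\label{peetre}
\|e^{i\alpha\cdot x}h\|_{-t}\le C(1+|\alpha|)^t\|h\|_{-t}.
\end{equation}

We claim that $I(h)\asymp\|h\|_{-t}^2$. Since $D_0$ is convex,
\[
T(x,\theta)-T(x',\theta)=(x-x')\cdot\Xi(x,x',\theta),\qquad \|\Xi-\theta\|_{C^{16}}\le C\epsilon,
\]
where $\Xi$ is the mean of $\nabla_xT$ over the segment from $x'$ to $x$. For fixed $x,x'$, the map $\theta\mapsto\Xi/|\Xi|$ is a diffeomorphism of $\Sp$ close to the identity. Let $J$ be the Jacobian of its inverse, and let $\Gamma$ be $|\Xi|$ composed with this inverse. As functions of $(x,x',\xi/|\xi|)$, both are $1+O(\epsilon)$ in $C^{15}$.

Expand the square in $I(h)$ and substitute $\xi=\lambda\Xi$. All integrals converge absolutely, and
\[
I(h)=\iiint e^{-i(x-x')\cdot\xi}\,W\,w(\xi)\,h(x)\overline{h(x')}\,d\xi\,dx\,dx',\qquad
W=\frac J\Gamma\Big(\frac{1+|\xi|^2}{1+|\xi|^2/\Gamma^2}\Big)^\nu .
\]
Uniformly in $\xi$, the function $W-1$ is $O(\epsilon)$ in $C^{15}$ with respect to $(x,x')$. Multiply it by a cutoff that equals $1$ on $K\times K$, and represent the product as a Fourier integral in $(x,x')$. The Fourier transform is bounded by $C\epsilon(1+|\alpha|+|\alpha'|)^{-15}$. The Cauchy--Schwarz inequality in $\xi$ and \eqref{peetre} give
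\[
|I(h)-I_0(h)|\le C\epsilon\,\|h\|_{-t}^2\iint(1+|\alpha|+|\alpha'|)^{2t-15}\,d\alpha\,d\alpha'.
\]
The last integral is finite because $2t+2d\le14$. This proves the claim. For real $h$ and $\mathsf k=\dirac(s-T)$, the quantity $|\mathcal Kh|_\nu^2$ is a fixed multiple of $I(h)$, so the lower bound follows.

For a general kernel, the Fourier transform of $\mathcal Kh$ in $s$ is $\int e^{-i\lambda T}a(x,\theta,\lambda)h(x)\,dx$, where
\[
a=b+\int_{-\infty}^0e^{-i\lambda\tau}q^\oplus(x,\theta,T+\tau)\,d\tau+\int_0^\infty e^{-i\lambda\tau}q^\ominus(x,\theta,T+\tau)\,d\tau .
\]
Thus $\|a(\cdot,\theta,\lambda)\|_{C^{15}}\le C[\mathsf k]$, uniformly in $\theta$ and $\lambda$. Cut off $a$ and represent it as a Fourier integral in $x$. Minkowski's inequality yields
\[
|\mathcal Kh|_\nu\le C[\mathsf k]\int(1+|\alpha|)^{-15}I(e^{i\alpha\cdot x}h)^{1/2}\,d\alpha .
\]
The claim and \eqref{peetre} finish the proof.
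\end{proof}

\begin{prop}\label{lin}
Let (A1)--(A3) hold. For $u\in\cB$ and $h\in L^2$ supported in $K$,
\[
\|G(u)h\|_{L^2(\cP)}\ge c\|h\|_{-\kappa},\qquad
\|G(u)h\|_{H^j(\cP(D_1))}\le C\|h\|_{j-\kappa}\quad(j=0,1,2).
\]
\end{prop}

\begin{proof}
Rescale to $A=1$, so that Lemma~\ref{reg} applies with $\epsilon\le C/A_0$. By part (ii) of that lemma, $\partial_sy\le-1/2$. For $(x,\theta)\in D_0\times\Sp$, the function $s\mapsto y$ therefore has a unique zero $T(x,\theta)$, and $y>0$ exactly when $s<T$. The implicit function theorem applied to $y^\ominus$ gives $\|T-x\cdot\theta\|_{C^{19}}\le C\epsilon$. The kernel of $G(u)$ is $v=-\partial_sy$. It is $C^1$, and it is $C^{18}$ on each side of $\{s=T\}$.

\emph{Upper bounds.} Take $\eta\in C_c^\infty(\cP(E))$ with $\eta=1$ on $\cP(D_1)$. Let $X$ be a product of $j\le2$ smooth vector fields in $p$, and put $\nu=3-j$. Derivatives of $\eta v$ of order at most two contain no Dirac part. Hence $(1+\partial_s)^\nu X(\eta v)$ is an admissible kernel with $[\,\cdot\,]\le C$. By Lemma~\ref{radon},
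\[
\|X(\eta\,G(u)h)\|_{L^2}=\big|(1+\partial_s)^\nu X(\eta\,G(u)h)\big|_\nu\le C\|h\|_{j-\kappa}.
\]

\emph{Lower bound.} Now take $\eta\in C_c^\infty(\cP)$ equal to $1$ near the closure of $\cP(D_0)$. For small $\epsilon$, we have $\eta(\theta,T)=1$. Since $y$ is $C^2$, the kernel
\[
\mathsf k=\eta(\partial_s-\partial_s^3)v=\eta(\partial_s^4-\partial_s^2)y
\]
is admissible, with
\[
b=\partial_s^3(y^\ominus-y^\oplus)\big|_{s=T},\qquad
q^{\oplus}=\eta(\partial_s^4-\partial_s^2)y^{\oplus},\qquad
q^{\ominus}=\eta(\partial_s^4-\partial_s^2)y^{\ominus}.
\]
The operator $\partial_s^4-\partial_s^2$ annihilates $\ell$ and $\sinh\ell$, and $\partial_s^3(\ell-\sinh\ell)=\cosh\ell$. Lemma~\ref{reg}(ii) thus gives $[\mathsf k-\dirac(s-T)]\le C\epsilon$. By both parts of Lemma~\ref{radon},
\[
(c-C\epsilon)\|h\|_{-\kappa}\le\big|\eta(\partial_s-\partial_s^3)G(u)h\big|_3\le C\|G(u)h\|_{L^2(\cP)} .
\]
It remains to choose $A_0$ large.
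\end{proof}

\subsection{Stability and the tangential cone condition}

\begin{thm}\label{stab}
Let (A1)--(A3) hold. For all $u,\tilde u\in\cB$,
\begin{equation}\label{bilip}
c\|\tilde u-u\|_{-\kappa}\le\|F(\tilde u)-F(u)\|_{L^2(\cP)}\le C\|\tilde u-u\|_{-\kappa},
\end{equation}
and
\begin{equation}\label{tcc}
\|F(\tilde u)-F(u)-G(u)(\tilde u-u)\|_{L^2(\cP)}\le \frac{C\sigma}{A}\,\|F(\tilde u)-F(u)\|_{L^2(\cP)} .
\end{equation}
\end{thm}

\begin{proof}
Put $h=\tilde u-u$. By Lemma~\ref{reg}(i) and rescaling, $|\{|y_p[u]|\le t\}|\le Ct/A$ for all $t>0$. Since $\kappa\le m$, we have
\[
\|h\|_0^2\le\|h\|_\kappa\|h\|_{-\kappa}\le2\sigma\|h\|_{-\kappa}.
\]
Lemma~\ref{rem} now gives
\begin{equation}\label{point}
\sup_{p\in\cP}|F_p(\tilde u)-F_p(u)-G_p(u)h|\le\frac CA\|h\|_0^2\le\frac{C\sigma}A\|h\|_{-\kappa}.
\end{equation}
For large $A_0$, this and Proposition~\ref{lin} imply \eqref{bilip}. Inserting \eqref{bilip} into \eqref{point} gives \eqref{tcc}.
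\end{proof}

\begin{rema}
By \eqref{point}, $G_p(u)$ is a true derivative at the points of $\cB$, because the free boundary is a null set there. Also, \eqref{tcc} concerns the family as a whole. We do not claim the cone condition for each single equation, as assumed in \cite{BMG}. The convergence proof below does not need it.
\end{rema}

\subsection{Convergence rate and optimality}
We first pass to finitely many equations.

\begin{prop}\label{samp}
Let (A1)--(A4) hold. For $u\in\cB$ and $h\in U$,
\begin{align}
\|h\|_{-\kappa}&\le C\big(\|G(u)h\|_P+\varrho^{m+\kappa}\|h\|_m\big),\label{s1}\\
\|G(u)h\|_P&\le C\big(\|h\|_{-\kappa}+\varrho^{m+\kappa}\|h\|_m\big).\label{s2}
\end{align}
\end{prop}

\begin{proof}
The balls $B_i\subset\Sp\times\R$ with centre $p_i$ and radius $\varrho$ cover $\cP$, have bounded overlap, and lie in $\cP(D_1)$. Put $f=G(u)h$. Since $d\le3$, the Sobolev and Poincar\'e inequalities, rescaled to $B_i$, give
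\[
\|f-f(p_i)\|_{L^2(B_i)}\le C\big(\varrho\|f\|_{H^1(B_i)}+\varrho^2\|f\|_{H^2(B_i)}\big).
\]
Square this, sum over $i$, and use $P\asymp\varrho^{-d}$ and Proposition~\ref{lin}. With $S=\varrho\|h\|_{1-\kappa}+\varrho^2\|h\|_{2-\kappa}$, we obtain
\[
\|h\|_{-\kappa}\le C(\|f\|_P+S),\qquad\|f\|_P\le C(\|h\|_{-\kappa}+S).
\]
For each $\gamma>0$, we have $\tau+\tau^2\le\gamma+C_\gamma\tau^{m+\kappa}$ for all $\tau\ge0$. Applying this with $\tau=\varrho(1+|\xi|^2)^{1/2}$ gives $S\le2\gamma\|h\|_{-\kappa}+2C_\gamma\varrho^{m+\kappa}\|h\|_m$. A small $\gamma$ proves both estimates.
\end{proof}

Let $u^\dagger\in\cB$ be the exact source, and suppose that $\|F(u^\dagger)-f^\delta\|_P\le\delta$. Let $M_i:U\to\R$ be arbitrary bounded linear operators, for example those learned from training pairs in \cite{BMG}. Let $\Pi$ be the radial projection of $U$ onto $\cB$. Starting from any $u_0\in\cB$, draw the indices $i_k$ independently and uniformly, and set
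\begin{equation}\label{iter}
\begin{gathered}
r_k=F_{i_k}(u_k)-f^\delta_{i_k},\qquad b_k=\lambda_kM_{i_k}^*(M_{i_k}u_k-f_{i_k}^\delta),\\
u_{k+1}=\Pi\big(u_k-\omega\,G_{i_k}(u_k)^*r_k-b_k\big),\qquad\bar u_n=\frac1n\sum_{k=0}^{n-1}u_k .
\end{gathered}
\end{equation}
Adjoints are taken in $U$. A step requires one solution of \eqref{pde}, one linear solve for $v$, and the Riesz map of $U$.

By Lemma~\ref{rem}, $\|G_i(u)\|\le L$ for a constant $L$ depending only on $\Omega$. The weight $\lambda_k\ge0$ may depend on $i_0,\dots,i_k$. We require
\begin{equation}\label{par}
0<\omega\le\frac1{4L^2},\qquad\|b_k\|_m\le\min\Big\{\sigma,\frac{\omega r_k^2}{12\sigma}\Big\}.
\end{equation}
The second restriction is of the kind imposed in \cite{ABOS,BMG}, and $\lambda_k=0$ is allowed.

\begin{thm}\label{rate}
Let (A1)--(A4) and \eqref{par} hold. For all $u_0,u^\dagger\in\cB$, $\delta\ge0$ and $n\ge1$,
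\begin{equation}\label{bound}
\big(\E\|\bar u_n-u^\dagger\|_0^2\big)^{1/2}\le C\sigma\Big[\Big(\frac\delta\sigma+\frac1{\sqrt{\omega n}}\Big)^{\frac m{m+\kappa}}+P^{-m/d}\Big].
\end{equation}
\end{thm}

\begin{proof}
Put $e_k=u_k-u^\dagger$ and $g_k=G_{i_k}(u_k)e_k$. The projection is nonexpansive and $\|e_k\|_m\le2\sigma$. Hence \eqref{par} gives
\begin{align*}
\|e_{k+1}\|_m^2-\|e_k\|_m^2
&\le-2\omega r_kg_k+2\omega^2L^2r_k^2+4\sigma\|b_k\|_m+2\|b_k\|_m^2\\
&\le-2\omega r_kg_k+\omega r_k^2=-\omega g_k^2+\omega(r_k-g_k)^2 .
\end{align*}
The difference $r_k-g_k$ consists of the linearization error and the noise. Let $\E_k$ be the expectation conditional on $i_0,\dots,i_{k-1}$. By \eqref{point} and \eqref{s1},
\[
\E_k(r_k-g_k)^2\le C\frac{\sigma^2}{A^2}\|e_k\|_{-\kappa}^2+2\delta^2,\qquad
\E_kg_k^2\ge c\|e_k\|_{-\kappa}^2-C\sigma^2\varrho^{2(m+\kappa)} .
\]
For large $A_0$, it follows that
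\begin{equation}\label{descent}
\E_k\|e_{k+1}\|_m^2\le\|e_k\|_m^2-c\,\omega\|e_k\|_{-\kappa}^2+C\omega\big(\delta^2+\sigma^2\varrho^{2(m+\kappa)}\big).
\end{equation}
Take expectations, sum over $k<n$, and use convexity of the squared norm. This yields
\[
\E\|\bar u_n-u^\dagger\|_{-\kappa}^2\le C\Big(\frac{\sigma^2}{\omega n}+\delta^2+\sigma^2\varrho^{2(m+\kappa)}\Big).
\]
Since $\bar u_n\in\cB$, the interpolation inequality
\begin{equation}\label{interp}
\|h\|_0\le\|h\|_{-\kappa}^{m/(m+\kappa)}\|h\|_m^{\kappa/(m+\kappa)}
\end{equation}
and Jensen's inequality give \eqref{bound}.
\end{proof}

In particular, every $n\ge\sigma^2/(\omega\delta^2)$ gives the rate stated in the introduction. No early stopping is needed, because the projection regularizes. The restriction $m\ge23$ can be traded for a larger amplitude.

\begin{cor}\label{rough}
Let (A1), (A4) and \eqref{par} hold, and let $m\ge1$ be any integer in (A2). For every $A>0$, estimate \eqref{bound} holds with $\delta$ replaced by $\delta+\sigma^2/A$.
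\end{cor}

\begin{proof}
For $u\in\cB$, \eqref{sup} gives $|y_p[u]-AY_p|\le C\sigma$. Thus $|\{|y_p[u]|\le C\sigma\}|\le C\sigma/A$. By Lemma~\ref{rem}, the linearization error between any two points of $\cB$ is at most $C\sigma^2/A$. Apply this to the pairs $(u_k,u^\dagger)$, $(0,u_k)$ and $(0,u^\dagger)$ to obtain
\[
|G_p(u_k)e_k-G_p(0)e_k|\le C\sigma^2/A .
\]
At $u=0$, the proofs of Proposition~\ref{lin} and of \eqref{s1} work for every $A>0$ and $m\ge1$. Hence \eqref{descent} holds with the stated replacement, and we conclude as before.
\end{proof}

The next theorem shows that neither exponent can be improved.

\begin{thm}\label{lower}
Let (A1)--(A4) hold and let $0\le\delta\le\sigma$. Every reconstruction $\hat u(f^\delta)$, possibly randomized, satisfies
\[
\sup\,\E\|\hat u(f^\delta)-u^\dagger\|_0\ge c\,\sigma\big[(\delta/\sigma)^{\frac m{m+\kappa}}+P^{-m/d}\big].
\]
The supremum is over $u^\dagger\in\cB$ and $f^\delta$ with $\|F(u^\dagger)-f^\delta\|_P\le\delta$.
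\end{thm}

\begin{proof}
If $u,\tilde u\in\cB$ and $\|F(u)-F(\tilde u)\|_P\le\delta$, then the data $F(u)$ are admissible for both sources. The supremum is then at least $\|u-\tilde u\|_0/2$.

Place $P+1$ disjoint translates of a smooth bump, scaled to radius $cP^{-1/d}$, inside $K$. On their span, $\|u\|_m\le CP^{m/d}\|u\|_0$. The Borsuk--Ulam theorem gives an element $u$ of this span with $\|u\|_m=\sigma$ and $F_i(u)=F_i(-u)$ for all $i$. This proves the lower bound $c\sigma P^{-m/d}$.

Now let $\delta>0$ and $N=(\sigma/\delta)^{1/(m+\kappa)}\ge1$. If $N\varrho>1$, then $N^{-m}\le CP^{-m/d}$ and we are done. Otherwise take
\[
u=c_1\sigma N^{-m}\psi(x)\cos(Nx_1),
\]
where $\psi\ne0$ is a fixed smooth function supported in $K$. Then
\[
\|u\|_m\le Cc_1\sigma,\qquad\|u\|_{-\kappa}\le Cc_1\delta,\qquad\|u\|_0\ge c\,c_1\sigma N^{-m}.
\]
For small $c_1$, we have $u\in\cB$. Moreover, \eqref{point}, \eqref{s2} and $\sigma\varrho^{m+\kappa}\le\delta$ give $\|F(u)-F(0)\|_P\le\delta$. This proves the remaining bound.
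\end{proof}

\section{The role of non-smoothness}\label{role}

In this section, $\Omega_0\subset\R^d$ is any bounded Lipschitz domain and $\Lambda_u$ is the flux map of $\Omega_0$. Sources in $H_0^m(\Omega_0)$ are extended by zero. We compare them through all experiments of amplitude at most $R$:
\[
\dist_R(u,\tilde u)=\sup\big\{\|\Lambda_ug-\Lambda_{\tilde u}g\|_{H^{-1/2}}:\ g\in H^{1/2}(\partial\Omega_0),\ \|g\|_{L^\infty}\le R\big\}.
\]

\begin{thm}\label{dn}
Let $\beta(y)=y^+$ and let $m\ge23$ be an integer. There are $c,C>0$, depending only on $\Omega_0$ and $m$, such that the following statements hold for every $\sigma>0$.
\begin{enumerate}
\item[(i)] If $R\ge C\sigma$, then all $u,\tilde u\in H_0^m(\Omega_0)$ of norm at most $\sigma$ satisfy
\[
\|u-\tilde u\|_{-\kappa}\le C\dist_R(u,\tilde u),\qquad
\|u-\tilde u\|_0\le C\sigma^{\frac\kappa{m+\kappa}}\dist_R(u,\tilde u)^{\frac m{m+\kappa}} .
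\]
\item[(ii)] If $R\le c\sigma$, then there are two different such sources with $\dist_R(u,\tilde u)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $K=\overline\Omega_0$, choose balls $D\Subset\Omega$ containing $K$, and take $A=A_0\sigma$. For $p\in\cP$, let $y=y_p[u]$ and $\tilde y=y_p[\tilde u]$ be the states in $\Omega$. The trace $g=y|_{\partial\Omega_0}$ is bounded by $C\sigma$.

Let $\hat y$ equal $y$ outside $\Omega_0$, and let it solve \eqref{pde} in $\Omega_0$ with source $\tilde u$ and boundary value $g$. For $\psi\in H_0^1(\Omega)$,
\[
\int_\Omega\nabla(\hat y-\tilde y)\cdot\nabla\psi+(\hat y^+-\tilde y^+)\psi\,dx=\langle\Lambda_{\tilde u}g-\Lambda_ug,\psi\rangle .
\]
Choosing $\psi=\hat y-\tilde y$ gives $\|y-\tilde y\|_{H^1(\Omega\setminus K)}\le C\dist_R(u,\tilde u)$. Now evaluate \eqref{F} with an extension of $V_p|_{\partial\Omega}$ that vanishes near $K$. We obtain $|F_p(u)-F_p(\tilde u)|\le C\dist_R(u,\tilde u)$. The assertions follow from \eqref{bilip} and \eqref{interp}.

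(ii) Take $0\le\psi\in C_c^\infty(\Omega_0)$ with $\|\psi\|_m=1/2$, and put $u=-\sigma\psi$. Each state with $|g|\le R$ solves $-\Delta y+ay=u$ for some $0\le a\le1$. By comparison,
\[
y\le R-\sigma(-\Delta+1)^{-1}\psi,
\]
where the inverse has zero boundary values. If $R/\sigma$ is small, all these states are at most $-c\sigma$ on a fixed ball $B\Subset\Omega_0$. Let $0\ne\chi\in C_c^\infty(B)$ be small in $H^{m+2}$. Then $y+\chi$ is the state for $\tilde u=u-\Delta\chi$, and it has the same flux as $y$.
\end{proof}

The last theorem applies, for instance, to every smoothing $\beta(y)=\varepsilon\log(1+e^{y/\varepsilon})$ of $y^+$.

\begin{thm}\label{smooth}
Let $\beta\in C^\infty(\R)$ be nondecreasing and Lipschitz. For every integer $m\ge0$ and all $R,\gamma>0$, there are nonzero $u_n\in C_c^\infty(\Omega_0)$ with
\[
\|u_n\|_m\to0\qquad\text{and}\qquad\frac{\dist_R(u_n,-u_n)^\gamma}{\|u_n\|_0}\to0 .
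\]
\end{thm}

\begin{proof}
Assume that $0\in\Omega_0$, and write $B_t$ for the ball of radius $t$ about $0$. Fix an integer $N\ge2$ and let $r>0$ be small. Constants may depend on $\Omega_0,\beta,R,m,N$, but not on $r$. We use sources $u(x)=f(x/r)$ with $f\in C_c^\infty(B_1)$, $|f|\le1$ and $\int f=0$.

\emph{Step 1: traces on a small sphere.} Let $y$ be a state with source $u$ or $-u$ and with $|g|\le R$. The maximum principle gives $|y|\le C$. Hence $\Delta y$ is bounded, and $|\nabla y|\le C$ near $0$. On the annulus $1<|x|<3$, the function $\hat y=y(r\,\cdot)$ solves $\Delta\hat y=r^2\beta(\hat y)$. Since $\beta$ is smooth, interior regularity shows that
\begin{equation}\label{trace}
\hat y|_{\partial B_2}=y_0+\varphi,\qquad|y_0|\le C,\quad\|\varphi\|_{L^\infty}\le Cr,\quad\|\varphi\|_{C^j}\le C_j\ \text{ for all }j,
\end{equation}
where $y_0=y(0)$.

Let $\eta>0$ be a number depending only on $N$, to be chosen below. Let $\mathcal H$ be the space of harmonic polynomials of degree at most $r^{-\eta}$, so that $\dim\mathcal H\le Cr^{-2\eta}$. Expand $\varphi$ in spherical harmonics and use \eqref{trace} with large $j$. This gives $H\in\mathcal H$ with $|\varphi-H|\le Cr^N$ on $\partial B_2$.

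\emph{Step 2: polynomial approximation of the local problem.} For $|t|\le1$, let $w_t$ solve
\[
-\Delta w_t+r^2\beta(y_0+w_t)=r^2tf\quad\text{in }B_2,\qquad w_t=\varphi\quad\text{on }\partial B_2 .
\]
The maximum principle gives $|w_t|\le Cr$. Let $b$ be the Taylor polynomial of degree $N$ of $\beta(y_0+\cdot)$. With the Dirichlet Laplacian of $B_2$, define
\[
w_t^0=0,\qquad w_t^{j+1}=H+r^2(-\Delta)^{-1}\big(tf-b(w_t^j)\big).
\]
By induction, $|w_t^j|\le Cr$ and
\[
\|w_t^{j+1}-w_t\|_{L^\infty}\le Cr^N+Cr^2\|w_t^j-w_t\|_{L^\infty}.
\]
Thus $|w_t^N-w_t|\le Cr^N$.

Now regard $H\in\mathcal H$ and the $N+1$ coefficients of $b$ as free variables. The expression
\[
\mathcal D_f(H,b)=\int_{-1}^1\int_{B_2}f\,w_t^N\,dx\,dt
\]
is a polynomial in them, of degree at most some $n_0=n_0(N)$. Its coefficients are continuous in $f$. They are also odd in $f$, as the substitution $t\mapsto-t$ shows. Choose $\eta=1/(4n_0)$. Then there are at most $Cr^{-1/2}$ coefficients.

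\emph{Step 3: choice of the source.} Let $J=\lceil1/r\rceil$, and choose $r$-separated points $x_1,\dots,x_J\in\overline B_{1/2}$. Fix $0\ne\psi\in C_c^\infty(B_{1/2})$ with $|\psi|\le1$ and $\int\psi=0$. Consider
\[
f(x)=r^{2m}\sum_{j=1}^Ja_j\,\psi\Big(\frac{x-x_j}r\Big),\qquad a\in\Sp^{J-1}.
\]
For small $r$, the polynomial $\mathcal D_f$ has fewer than $J$ coefficients. By the Borsuk--Ulam theorem, we can choose $a$ so that $\mathcal D_f$ vanishes identically. For this $f$ and every trace satisfying \eqref{trace},
\begin{equation}\label{cancel}
\Big|\int_{-1}^1\int_{B_2}f\,w_t\,dx\,dt\Big|\le Cr^N .
\end{equation}
The bumps have disjoint supports, so $\|u\|_m\le Cr^d$ and $\|u\|_0=r^{2m+d}\|\psi\|_0$.

\emph{Step 4: comparison of energies.} Let $\mathsf B$ be a primitive of $\beta$. For a trace $\tau$ on $\partial B_{2r}$, let $\mathcal E(t,\tau)$ be the minimum of
\[
\int_{B_{2r}}\tfrac12|\nabla y|^2+\mathsf B(y)-tuy\,dx
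\]
over functions with this trace. Its derivative in $t$ is $-\int uy_t$, where $y_t$ is the minimizer.

Fix $g$ with $|g|\le R$. Let $y_\pm$ be the states for $\pm u$, and let $\tau_\pm$ be their traces on $\partial B_{2r}$. For either trace, the minimizer is $y_t=y_0+w_t(\cdot/r)$, with the corresponding $y_0$ and $\varphi$. By $\int f=0$ and \eqref{cancel},
\[
|\mathcal E(1,\tau_\pm)-\mathcal E(-1,\tau_\pm)|\le Cr^N .
\]

Let $O_\pm$ be the energies of $y_\pm$ outside $B_{2r}$. Compare $y_+$ with the function that equals $y_-$ outside $B_{2r}$ and attains $\mathcal E(1,\tau_-)$ inside. Strong convexity of the energy gives
\[
\tfrac12\|\nabla(y_+-y_-)\|^2_{L^2(\Omega_0\setminus B_{2r})}\le O_-+\mathcal E(1,\tau_-)-O_+-\mathcal E(1,\tau_+).
\]
Add the same inequality with the signs interchanged. The terms $O_\pm$ cancel, and
\[
\|\nabla(y_+-y_-)\|^2_{L^2(\Omega_0\setminus B_{2r})}\le Cr^N .
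\]
Apply Poincar\'e's inequality outside a fixed small ball, and evaluate the fluxes with test functions vanishing on that ball. This yields $\dist_R(u,-u)\le Cr^{N/2}$.

The quotient in the theorem is therefore at most a constant times $r^{\gamma N/2-2m-d}$. Choose $N>(4m+2d)/\gamma$ and let $r\to0$.
\end{proof}

\section{Conclusion}\label{conc}

For smooth, compactly supported sources and a large enough fixed amplitude, the boundary source problem for \eqref{pde} has the finite degree of ill-posedness $(d+5)/2$. It satisfies the tangential cone condition, and the projected and averaged SDBLI solves it at the optimal order in both the noise level and the number of equations. By Theorem~\ref{smooth}, no nondecreasing Lipschitz nonlinearity of class $C^\infty$ allows a H\"older rate at bounded amplitude.

Several questions remain open. The threshold $m\ge23$ comes from a crude count of derivatives, and we do not know the least regularity that suffices at fixed amplitude. The fixed-amplitude analysis is restricted to $y^+$, and other piecewise smooth nonlinearities should be examined. We have shown that the data-driven term preserves the optimal order under \eqref{par}, but not that it reduces the number of iterations. Finally, the method has yet to be tested numerically.

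\end{document}
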